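# Sharp Risk Bounds for Divide-and-Conquer ERM: Beyond Smooth and Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer empirical risk minimization (ERM) gives $n=N/m$ examples to each of $m$ processors and averages the local minimizers. Liu, Ding and Wang bounded its excess risk in dimension $h$ by $O(h/N)$, assuming a smooth loss, a strongly convex loss, and diversity of the local estimators. We replace all three conditions by regularity of the population risk near an interior minimizer. First, for strongly convex Lipschitz losses, we show that the worst-case excess risk has exact order $1/N+\min\{h,n\}/n^2$. Second, we prove that the squared bias remains $O(h/n^2)$, with no logarithmic factor, for every convex Lipschitz loss. Hence the rate $O(h/N)$ holds with up to order $\sqrt N$ processors whenever $n\gtrsim h+\log N$, and this number of processors is optimal for $h\le\sqrt N$.

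## I. Introduction

Averaging independently trained models is the simplest way to learn from data held on many processors. Let $\mathcal H$ be a closed convex subset of a separable Hilbert space. Split $N$ i.i.d. examples into blocks $\mathcal S_1,\dots,\mathcal S_m$ of size $n$, and put
$$
\hat f_i\in\arg\min_{f\in\mathcal H}\frac1n\sum_{z\in\mathcal S_i}\ell(f,z),\qquad \bar f=\frac1m\sum_{i=1}^m\hat f_i .
$$

Averaging divides the variance by $m$ and leaves the bias unchanged, so the bias determines how many processors can be used. It is usually controlled by a Taylor expansion of the loss [2], [3], or through the structure of a particular loss [5]. Liu, Ding and Wang [1] treat general smooth, strongly convex losses by assuming that the $\hat f_i$ are sufficiently far apart.

We bound the bias for arbitrary convex Lipschitz losses. When the population risk has a Lipschitz Hessian that is positive definite at an interior minimizer, our results are as follows.

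- **Result I.** For a strongly convex loss, smooth or not, the excess risk is $O(1/N+\min\{h,n\}/n^2)$. If the loss is also smooth, the bound is $O(1/N+1/n^2)$, even in infinite dimension.
- **Result II.** The first of these bounds is optimal in $N$, $n$ and $h$ simultaneously.
- **Result III.** Without smoothness or strong convexity of the loss, the excess risk is $O(1/N+h^2/(nN)+h/n^2)$ once $n\gtrsim h+\log N$. This is $O(h/N)$ for $m\le\sqrt N$.

Section II states the theorems, Section III relates them to earlier work, and Section IV concludes. Section V contains the proofs.

## II. Main Results

Write $R(f)=\mathbb E_z\ell(f,z)$. Let $f_*$ minimize $R$ over $\mathcal H$, put $R_*=R(f_*)$, and let $B_r$ be the closed ball of radius $r$ about $f_*$. Losses are jointly measurable and integrable, and each processor may use any measurable choice of minimizer.

Throughout, $\delta\in(0,1)$. The letter $C$ denotes a universal constant whose value may change, and $a\lesssim b$ means $a\le Cb$.

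### A. Assumptions

**Assumption 1 (hypothesis space).** The ambient space has dimension $h<\infty$, and $B_\rho\subseteq\mathcal H$ for some $\rho>0$.

A bounded convex set has an $h$-dimensional affine hull exactly when its covering numbers satisfy $\log C(\mathcal H,\epsilon)\sim h\log(1/\epsilon)$. Thus $h$ is the parameter of the logarithmic covering assumption in [1].

**Assumption 2 (loss).** For every $z$, the function $\ell(\cdot,z)$ is convex on $\mathcal H$ and $L$-Lipschitz on $B_\rho$.

**Assumption 3 (risk).** On $B_\rho$, the risk $R$ is $\eta$-strongly convex and has a $G$-Lipschitz gradient. For some $\alpha\in[0,1]$, some $M\ge0$ and some self-adjoint $A$ with $\eta I\preceq A\preceq GI$,
$$
\|\nabla R(f)-A(f-f_*)\|\le M\|f-f_*\|^{1+\alpha}\qquad(f\in B_\rho).
$$

The last condition is automatic for $\alpha=0$ and $M=2G$. It holds with $\alpha=1$ if $R$ has a Lipschitz Hessian. The loss itself need not be differentiable. For example, the quantile loss has such a risk when the covariates are bounded and the conditional density of the response is uniformly Lipschitz.

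**Assumption 4 (strongly convex loss).** For every $z$, the function $\ell(\cdot,z)$ is $\eta$-strongly convex on $B_\rho$.

We use the notation
$$
\kappa=\frac G\eta\ge1,\qquad \nu=\frac{L}{\eta\rho}\ge1,\qquad 
\mathcal E_\alpha=\frac{GM^2}{\eta^2}\Big(\frac{L^2}{\eta^2n}\Big)^{1+\alpha}.
$$
When discussing rates, we treat $L,G,\eta,M,\rho,\delta$ as constants.

### B. Risk Bounds

**Theorem 1.** *Under Assumptions 1–4, suppose that*
$$
m\le \frac{N}{C\nu^2\log(2N/\delta)} .
$$
*Then, with probability at least $1-\delta$,*
$$
R(\bar f)-R_*\lesssim\frac{\kappa L^2}{\eta}\left(\frac{\log(2/\delta)}{N}+\frac{\kappa^2\min\{h,n\}}{n^2}\right)+\mathcal E_\alpha .
$$
*If every $\ell(\cdot,z)$ is also $G$-smooth on $B_\rho$, then $\min\{h,n\}$ may be replaced by $1$, and $h=\infty$ is allowed.*

Each of the three terms is necessary.

**Theorem 2.** *There is a universal $c>0$ with the following property. For all $h,n\ge2$, $m\ge1$ and $\alpha\in[0,1]$, some problem satisfies Assumptions 1–4 with $\rho=\eta=M=1$, $G=4$, $L=6$, and has*
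$$
R(\bar f)-R_*\ge c\left(\frac1N+\frac{\min\{h,n\}}{n^2}+\frac1{n^{1+\alpha}}\right)
$$
*with probability at least $3/16$.*

Take $\alpha=1$ and $m$ in the range of Theorem 1. The worst-case excess risk is then $O(h/N)$ **if and only if** $m=O(\max\{\sqrt N,h\})$. The example giving the middle term has an exactly quadratic risk, so further smoothness of $R$ would not help.

**Remark 1.** Assumptions 1 and 3 contain two requirements absent from [1], and neither can simply be dropped. If only $\alpha=0$ is assumed, the proof of Theorem 2 gives a smooth, strongly convex loss with excess risk of order $1/n$. The same happens when $f_*$ lies on the boundary: for $\ell(f,z)=f^2-zf$ on $[0,1]$ with uniform $z\in\{\pm1\}$, the bias has order $n^{-1/2}$.

### C. Risk Bounds without Strong Convexity

Without Assumption 4, local minimizers can be nonunique and unstable. Their bias nevertheless has the same order.

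**Theorem 3.** *Under Assumptions 1–3, suppose that*
$$
m\le \frac{N}{C\big(\nu h+\nu^2\log(2N/\delta)\big)} .
$$
*Then, with probability at least $1-\delta$, the local minimizers exist and*
$$
R(\bar f)-R_*\lesssim\frac{\kappa L^2}{\eta}\left(\Big(1+\frac{h^2}{n}\Big)\frac{\log(2/\delta)}{N}+\frac{\kappa^3h}{n^2}\right)+\mathcal E_\alpha .
$$

Two consequences follow.

1. The hypothesis gives $n\ge h$. For $\alpha=1$ and $m\le\sqrt N$, the bound is therefore $O(h/N)$.
2. If $m\ge h$ or $n\ge h^2$, the term $h^2/(nN)$ is dominated by the others, and the bound matches Theorem 2. This covers every admissible $m$ when $N\ge h^3$.

## III. Comparison with Related Work

Table I lists the leading terms of the bounds on excess risk or squared parameter error. Our entries take $\alpha=1$.

**Table I. Bounds for the averaged estimator**

| Result | Loss | Other condition | Bound |
|---|---|---|---|
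| [1] | Lipschitz, smooth, strongly convex | Diversity | $h/N$ |
| [2] | Lipschitz Hessian | Regular risk | $1/N+(\log h)/n^2$ |
| [5] | Quantile loss | Regular density, fixed $h$ | $1/N+(\log N)^2/n^2$ |
| [7] | Lipschitz, strongly convex | None | $1/n$ |
| Theorem 1 | Lipschitz, smooth, strongly convex | Regular risk | $1/N+1/n^2$ |
| Theorem 1 | Lipschitz, strongly convex | Regular risk | $1/N+\min\{h,n\}/n^2$ |
| Theorem 3 | Lipschitz, convex | Regular risk | $1/N+h^2/(nN)+h/n^2$ |

Theorem 1 of [1] assumes that $\Delta:=\frac1{4m^2}\sum_{i\ne j}\|\hat f_i-\hat f_j\|^2\ge\tau$. Among its restrictions is
$$
m\le\frac{h\eta+N\eta^2\tau}{128GR_*\log(2/\delta)} .
$$
In that setting $\mathbb E\|\nabla\ell(f_*,z)\|^2\le4GR_*$, so strong convexity gives
$$
\mathbb E\Delta\le\tfrac12\mathbb E\|\hat f_1-f_*\|^2\le \frac{2GR_*}{\eta^2n}.
$$
Suppose $R_*>0$ and $m>h\eta/(64GR_*\log(2/\delta))$, a threshold independent of $N$. The restriction then forces $\tau>32\log(2/\delta)\,\mathbb E\Delta$. By Markov's inequality, the diversity condition holds with probability below $1/22$. Our hypotheses involve no event of this kind.

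The closest general result is due to Zhang, Duchi and Wainwright [2]; see also [3], [4]. They require a Lipschitz Hessian for each example, and their bound depends on moments of these Hessians. We need no derivative of the loss, although we assume bounded subgradients where they assume moments.

Among nonsmooth losses, Volgushev, Chao and Cheng [5] treat quantile regression. Chen, Liu and Zhang [6] allow growing dimension, but average stochastic gradient runs started from a consistent estimator. The stability bounds of [7]–[9] cover all strongly convex Lipschitz losses, but give the single-block rate $1/n$. Bias-corrected averages [2] and other one-shot protocols [10] are different estimators, to which Theorem 2 does not apply.

## IV. Conclusion

For a regular risk with $\alpha=1$ and $n\gtrsim h+\log N$, the worst-case squared bias of divide-and-conquer ERM has order $h/n^2$, whether or not the loss is strongly convex. Two questions are left open.

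1. Is the term $h^2/(nN)$ in Theorem 3 needed when $m<h$ and $n<h^2$?
2. What is the optimal dependence on $\kappa$?

## V. Proof

### A. The Key Idea

Convexity bounds the largest nonlinearity of a loss on a ball of radius $r$ by its average on a sphere of radius about $r\sqrt h$. The expectation of that average involves only $R$. Together with replace-one stability [7], [11], this proves Theorem 1.

For Theorem 3, we compare ERM with a noisy proximal process that is used only in the analysis. Adding noise to make adaptive queries generalize is an idea from differential privacy [12]. The decreasing noise schedule resembles the localization of [13], and the volume comparison in Lemma 3 is related to the analysis of the exponential mechanism in [14].

Put $\varepsilon=L/(\eta n)$ and $K=B_{\rho/8}$. For a random vector $X$, write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. Let $S=(z_1,\dots,z_n)$ be one block, $\hat R$ its empirical risk, and $\tilde f$ a measurable minimizer of $\hat R$ over $K$. Let $z$ be a fresh example and $S'=(z,z_2,\dots,z_n)$.

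For $f\in K$, choose subgradients $g_z(f)$ measurably. Then $\|g_z(f)\|\le L$ and $\mathbb E_zg_z(f)=\nabla R(f)$. Put $\hat g=\frac1n\sum_i g_{z_i}(f_*)$, and define the nonnegative quantities
$$
\begin{aligned}
D_z(f',f)&=\ell(f',z)-\ell(f,z)-\langle g_z(f),f'-f\rangle,\\
\Omega_z(f,r)&=\sup\{D_z(f',f):f'\in B_\rho,\ \|f'-f\|\le r\},\\
\phi_z(a,b)&=\ell(a,z)+\ell(b,z)-2\ell\big(\tfrac{a+b}2,z\big).
\end{aligned}
$$
By Assumption 3, $\mathbb E_zD_z(f',f)$ lies between $\frac\eta2\|f'-f\|^2$ and $\frac G2\|f'-f\|^2$. The same assumption gives, for any random $f\in K$,
$$
\eta\|\mathbb Ef-f_*\|\le\|\mathbb E\nabla R(f)\|+\min\big\{M\|f-f_*\|_2^{1+\alpha},\,2G\|f-f_*\|_2\big\}. \tag{1}
$$

**Lemma 1.** *Let $n\ge\nu^2$, $f,f_1\in K$, $\|u\|\le\rho/8$ and $r\ge\varepsilon$. Then*
$$
\mathbb E_z\Omega_z(f,r)\le35Gh\,r^3/\varepsilon. \tag{2}
$$
*Moreover, in any dimension,*
$$
\mathbb E_z\sup_{f'\in K,\ \|f'-f_1\|\le r}D_z(f'+u,f)\le G\|f_1+u-f\|^2+\tfrac12\mathbb E_z\Omega_z(f,2r). \tag{3}
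$$

*Proof.* Let $\zeta$ be uniform on the unit sphere and $p=\mathbb E|\zeta_1|$. Since $\mathbb E\zeta_1^2=1/h$ and $\mathbb E\zeta_1^4\le3/h^2$, Hölder's inequality gives $p\ge1/\sqrt{3h}$.

First suppose $r\le\rho/(4\sqrt h)$, so that $f+r\zeta/p\in B_\rho$. Every $y$ with $\|y\|=r$ equals $\mathbb E[r\zeta/p\mid\langle\zeta,y\rangle>0]$. Jensen's inequality and $D_z\ge0$ give
$$
D_z(f+y,f)\le2\,\mathbb E_\zeta D_z(f+r\zeta/p,f).
$$
By convexity this also holds for $\|y\|\le r$. Hence $\mathbb E_z\Omega_z(f,r)\le Gr^2/p^2\le3Ghr^2$.

For larger $r$, we have $\Omega_z(f,r)\le2Lr\le32Lhr^3/\rho^2$. Since $L\varepsilon/\rho^2=\eta\nu^2/n\le G$, this proves (2).

For (3), apply convexity to $f'+u$, which is the midpoint of $f+2(f_1+u-f)$ and $f+2(f'-f_1)$. Both points lie in $B_\rho$. ∎

We also use an inequality of Pinelis and Sakhanenko [15]. Independent centered vectors $X_i$ in a separable Hilbert space satisfy
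$$
\mathbb E\cosh\Big(y\Big\|\sum_iX_i\Big\|\Big)\le\prod_i\mathbb E\big(e^{y\|X_i\|}-y\|X_i\|\big)\qquad(y>0).
$$
If $\|X_i\|_q\le\sigma\sqrt q$ for all $q\ge1$, each factor is at most $e^{Cy^2\sigma^2}$. Therefore
$$
\|X_1+\dots+X_k\|_q\lesssim \sigma\sqrt{kq}\qquad(q\ge1). \tag{4}
$$
In particular, $\|\hat g\|_q\lesssim L\sqrt{q/n}$.

**Lemma 2.** *Let $d\ge0$. Suppose all minimizers of $\hat R$ over $K$ lie within distance $Z=Z(S)$ of $f_*$, where*
$$
\|Z\|_q\lesssim\frac L\eta\sqrt{\frac qn}+\varepsilon(d+q)\qquad(q\ge1). \tag{5}
$$
*If $n\ge C(\nu d+\nu^2\log(2N/\delta))$, then $\Pr(Z\ge\rho/8)\le\delta/(2N)$. Moreover, with probability at least $1-\delta$, all $\hat f_i$ exist and*
$$
R(\bar f)-R_*\lesssim\frac{\kappa L^2}{\eta}\Big(1+\frac{d^2}n\Big)\frac{\log(2/\delta)}N+G\sup_{\tilde f}\|\mathbb E\tilde f-f_*\|^2,
$$
*where the supremum is over measurable choices of minimizer over $K$.*

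*Proof.* The first claim is Markov's inequality with $q=\log(2N/\delta)$.

When $Z<\rho/8$, every minimizer over $K$ is interior to $K$. By convexity, the minimizers over $K$ and over $\mathcal H$ then coincide. Put $\tilde f_i=\hat f_i$ when this event holds for block $i$, and otherwise let $\tilde f_i$ be any minimizer over $K$. The $\tilde f_i$ are independent, and their average equals $\bar f$ with probability at least $1-\delta/2$.

Use (5) for $q\le n$, and $\rho\le L/\eta$ for $q>n$. This gives
$$
\|\tilde f_i-f_*\|_q\lesssim\frac L\eta\Big(\frac1{\sqrt n}+\frac dn\Big)\sqrt q .
$$
Now apply (4) to the centered $\tilde f_i$, then Markov's inequality, and finally $R(f)-R_*\le\frac G2\|f-f_*\|^2$ on $K$. ∎

### B. Proof of Theorem 1

Strong convexity and $\hat R(\tilde f)\le\hat R(f_*)$ give $\|\tilde f-f_*\|\le2\|\hat g\|/\eta$. Thus Lemma 2 applies with $d=0$. Also
$$
\|\mathbb E\tilde f-f_*\|\le\|\tilde f-f_*\|_2\le\frac{2L}{\eta\sqrt n},
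$$
which proves the first assertion when $h>n$.

Let $h\le n$ and $\beta=\sqrt h\,\varepsilon$, so that $\beta\le\rho/8$. Let $\tilde f'$ be the minimizer over $K$ for $S'$. The two empirical risks are $\eta$-strongly convex and differ by a $(2L/n)$-Lipschitz function. Hence $\|\tilde f'-\tilde f\|\le2\varepsilon$.

Fix a unit vector $v$. Except with probability at most $1/n$, the point $\tilde f$ minimizes $\hat R$ over $\mathcal H$. By exchangeability,
$$
\begin{aligned}
-L\beta/n&\le\mathbb E[\hat R(\tilde f+\beta v)-\hat R(\tilde f)]\\
&=\mathbb E[\ell(\tilde f'+\beta v,z)-\ell(\tilde f',z)]\\
&\le\beta\langle\mathbb E\nabla R(\tilde f),v\rangle+\mathbb ED_z(\tilde f'+\beta v,\tilde f).
\end{aligned}
$$
The last line uses $D_z(\tilde f',\tilde f)\ge0$ and the independence of $z$ and $\tilde f$. By Lemma 1, the last expectation is at most
$$
G\beta^2+\tfrac12\mathbb E\Omega_z(\tilde f,4\varepsilon)\lesssim G\beta^2 .
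$$
Since $v$ is arbitrary and $L/n\le G\beta$, we obtain $\|\mathbb E\nabla R(\tilde f)\|\lesssim G\sqrt h\,\varepsilon$. Now (1) and Lemma 2 give the first assertion.

For a $G$-smooth loss, $\Omega_z(f,4\varepsilon)\le8G\varepsilon^2$ in any dimension. The same argument with $\beta=\varepsilon$ gives the second assertion. ∎

### C. Proof of Theorem 2

Let $\mathcal H$ be the unit ball of $\mathbb R^h$. In each example below, $f_*=0$, $A=2I$ and $R(f)-R_*\ge\|f\|^2$.

*The variance term.* Let $\ell(f,z)=\|f\|^2-zf_1$, with $z$ uniform on $\{\pm1\}$. Then $2\bar f_1$ is the mean of $N$ random signs. The Paley–Zygmund inequality gives $\|\bar f\|^2\ge1/(16N)$ with probability at least $3/16$.

*The dimension term.* Let $k=\min\{h,n\}$, and let $z$ be uniform on $\{1,\dots,k\}$. Choose $\psi$ with $\psi'(y)=1+\max\{-1,\min\{ky,1\}\}$, and put
$$
\ell(f,z)=\|f\|^2+\psi(f_z)-\frac1k\sum_{j=1}^k\psi(f_j).
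$$
We have $0\le\psi'\le2$, and $0\le\psi''\le k$ almost everywhere. So the loss is $1$-strongly convex and $6$-Lipschitz on $\mathcal H$. Its risk is $\|f\|^2$.

Let $n_j$ count the occurrences of $j$ in a block, and put $X_j=kn_j/n-1\ge-1$. Then $\hat R(f)=\|f\|^2+\frac1k\sum_jX_j\psi(f_j)$. Its gradient vanishes at the point with coordinates
$$
y_j=-\frac{X_j}{k(2+X_j)}\in\Big(-\frac1k,\frac1k\Big]\qquad(j\le k)
$$
and all other coordinates zero. This point lies in $\mathcal H$, so it is the local minimizer.

The binomial moments are $\mathbb EX_j=0$, $\mathbb EX_j^2=V:=(k-1)/n$ and $\mathbb EX_j^3=(k-1)(k-2)/n^2\le V$. By Cauchy–Schwarz,
$$
\mathbb Ey_j=\frac1{2k}\,\mathbb E\frac{X_j^2}{2+X_j}\ge\frac{V^2}{2k\,\mathbb E[X_j^2(2+X_j)]}\ge\frac V{6k}\ge\frac1{12n}.
$$
Thus $\|\mathbb E\bar f\|^2\ge k/(144n^2)$.

*The regularity term.* We adapt the example in [2] that shows the need for Hessian conditions. With $z$ uniform on $\{\pm1\}$, let
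$$
\ell(f,z)=\|f\|^2+\frac{(f_1)_+^{2+\alpha}}{2+\alpha}-zf_1 .
$$
This loss is $4$-smooth and $4$-Lipschitz on $\mathcal H$, and its risk satisfies Assumption 3 with $M=1$.

The first coordinate $y$ of a local minimizer solves $2y+y_+^{1+\alpha}=\bar z$, where $\bar z$ is the block mean. Hence $y_+\ge\bar z_+/3$. Since $\Pr(\bar z\ge1/(2\sqrt n))\ge3/32$,
$$
-2\,\mathbb Ey=\mathbb Ey_+^{1+\alpha}\gtrsim n^{-(1+\alpha)/2}.
$$

*Combining the examples.* Let $b$ be the larger value of $\|\mathbb E\bar f\|$ in the last two examples. In both, strong convexity gives $\mathbb E\|\bar f-\mathbb E\bar f\|^2\le144/N$.

If $b^2\ge1152/N$, Chebyshev's inequality gives $\|\bar f\|\ge b/2$ with probability at least $1/2$ in the corresponding example. Otherwise all three terms in the theorem are $O(1/N)$, and the first example suffices. ∎

### D. Proof of Theorem 3

We first show that the empirical risk grows quadratically outside a small ball.

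**Lemma 3.** *Suppose the loss is convex and $L$-Lipschitz on $K$, and its risk is $\eta$-strongly convex there. There are a universal $C_1\ge1$ and a random $w$, with $\|w\|_q\lesssim\varepsilon(h+q)$ for all $q\ge1$, such that*
$$
\hat R(f)-\hat R(\tilde f)\ge\frac\eta{C_1}\|f-\tilde f\|^2\qquad\text{for all } f\in K\text{ with }\|f-\tilde f\|>w.
$$

*Proof.* Put $F=n(\hat R-\hat R(\tilde f))$. For an integer $k\ge h$, define
$$
w_k=\sup\{\|f-\tilde f\|:f\in K,\ F(f)\le2kL\|f-\tilde f\|\}.
$$
Fix $r>0$, and put $b=kLr$ and $E_r=\{r<w_k\le2r\}$. Add fresh examples $z_1',\dots,z_k'$. Let $F'$ be the sum of all $n+k$ losses minus its minimum over $K$. The sets
$$
U=\{f\in K:F(f)\le4b\},\qquad U'=\{f\in K:F'(f)\le10b\}
$$
are convex and have positive volume.

On $E_r$, the set $U$ lies within $2r$ of $\tilde f$ and contains a point $f_1$ with $\|f_1-\tilde f\|>r$. Moreover, $kL\|f-\tilde f\|\le2b+F(f)/2$ on $K$. The added losses have a $kL$-Lipschitz sum, so
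$$
F/2-2b\le F'\le3F/2+4b .
$$
It follows that
$$
U\subseteq U'\subseteq\{f\in K:F(f)\le24b\}\subseteq\tilde f+6(U-\tilde f).
$$
The sets $0.9\tilde f+0.1U$ and $0.9f_1+0.1U$ depend only on $S$. They lie in $U'$, are at distance at least $r/2$, and each has volume at least $60^{-h}\operatorname{vol}U'$.

Draw $X,Y$ independently and uniformly from $U'$. The values $\phi(X,Y)$ at the $n+k$ examples are nonnegative and exchangeable. Their sum is at most $F'(X)+F'(Y)\le20b$. Maclaurin's inequality gives
$$
\mathbb E\prod_{j=1}^k\phi_{z_j'}(X,Y)\le(20b/n)^k .
$$

For a lower bound, restrict to $E_r$ and to the two sets just described. Bound the density of $(X,Y)$ below by $(6^h\operatorname{vol}U)^{-2}$, and then integrate out the fresh examples. Since $\mathbb E_z\phi_z(x,y)\ge\eta\|x-y\|^2/4$, the expectation is at least
$$
\Pr(E_r)\,60^{-2h}(\eta r^2/16)^k .
$$
As $h\le k$, we get $\Pr(E_r)\le(3600\cdot320\,k\varepsilon/r)^k$.

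Take $C_1=2e\cdot3600\cdot320$ and sum over $r=2^jC_1k\varepsilon$, $j\ge0$. This gives $\Pr(w_k>C_1k\varepsilon)\le e^{-k}$. Let $k_*$ be the least $k\ge h$ such that $w_j\le C_1j\varepsilon$ for all $j\ge k$, and put $w=C_1k_*\varepsilon$. Then $\Pr(k_*>k)\le2e^{-k}$ for $k\ge h$, which proves the moment bound.

Finally, let $r=\|f-\tilde f\|>w$, and take the largest integer $j$ with $C_1j\varepsilon<r$. Then $j\ge k_*$ and $w_j<r\le2C_1j\varepsilon$. Hence $F(f)>2jLr\ge n\eta r^2/C_1$. ∎

Apply Lemma 3 also to the loss $D_z(\cdot,f_*)$, and call the resulting radius $w'$. This loss is $2L$-Lipschitz, has risk $R-R_*$, and has $f_*$ as an empirical minimizer. Every minimizer $f$ of $\hat R$ over $K$ satisfies
$$
\frac1n\sum_iD_{z_i}(f,f_*)\le\|\hat g\|\,\|f-f_*\|.
$$
Thus (5) holds with $d=h$ and $Z=w'+C_1\|\hat g\|/\eta$. By Lemma 2, it remains to prove
$$
\|\mathbb E\tilde f-f_*\|\lesssim\kappa^{3/2}\sqrt h\,\varepsilon+\frac M\eta\Big(\frac L{\eta\sqrt n}\Big)^{1+\alpha}. \tag{6}
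$$

**Proximal maps.** Put $\lambda=\eta/(250C_1)$, $\varepsilon_1=2L/(\lambda n)$ and $\theta_l=(5/4)^l$. Define
$$
P_l(x)=\arg\min_{f\in K}\Big\{\hat R(f)+\frac\lambda{2\theta_l}\|f-x\|^2\Big\},
$$
and let $P_l'$ be the same map for $S'$. These maps are nonexpansive, and strong convexity gives $\|P_l(x)-P_l'(x)\|\le\theta_l\varepsilon_1$.

The vector $\frac\lambda{\theta_l}(x-P_l(x))$ is a subgradient of $\hat R|_K$ at $P_l(x)$. This has three consequences:
$$
\langle x-P_l(x),\tilde f-P_l(x)\rangle\le0, \tag{7}
$$
$$
\|x-P_l(x)\|\le\theta_l\|x-P_0(x)\|, \tag{8}
$$
$$
\|P_0(x)-\tilde f\|\le w+\|x-\tilde f\|/10. \tag{9}
$$
Inequality (7) holds because $\tilde f$ is a minimizer. For (8), write $p_l=\|x-P_l(x)\|$; monotonicity of subgradients and Cauchy–Schwarz give $(p_l-p_0)(p_l/\theta_l-p_0)\le0$. For (9), combine Lemma 3 with
$$
\hat R(P_0(x))-\hat R(\tilde f)\le\lambda\|x-\tilde f\|\,\|P_0(x)-\tilde f\|.
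$$

**The auxiliary process.** Let $C_2\ge1$ be a universal constant, fixed in the proof of Lemma 4. Put
$$
t=C_2\sqrt\kappa,\qquad s_j=50(j+1)^3t\varepsilon_1,\qquad\beta=\sqrt h\,s_0\asymp\sqrt{\kappa h}\,\varepsilon .
$$
We may assume $\kappa\beta\le c_0\rho$ for a small universal $c_0\le1/8$. Otherwise (6) follows from $\tilde f\in K$.

Fix a unit vector $v$ and a large integer $J$. No constant below depends on $J$. Using independent standard Gaussian vectors $\xi_j,\xi_j',\xi_j''$, first set
$$
x_J=f_*,\qquad x_j=P_0(x_{j+1})+s_j\xi_j\quad(j=J-1,\dots,0).
$$
Repeat with the noises $\xi_j'$ to obtain $x_j'$. Finally, set $u_0=\beta v$ and, for $0\le l<J$,
$$
e_l=\frac{P_l(x_0+\theta_lu_l)-x_0}{\theta_l},\qquad u_{l+1}=2(e_l+s_l\xi_l'').
$$
Call all $x_j$ and $x_j'$, including $f_*$, *queries of order $0$*. For each $l<J$, also call $x_0$ and $x_0+\theta_lu_l$ *queries of order $l$*.

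**Lemma 4.** *(a) If $x,y$ are queries of order $l$, then*
$$
\|P_l(x)-P_l(y)\|_2\le\tfrac1{10}\|x-y\|_2+C\theta_l^{3/2}\beta .
$$
*(b) If $a=P_0(x_0)$ and $\bar a=\mathbb E[a\mid S]$, then*
$$
\mathbb E[\hat R(a+\beta v)-\hat R(a)]\le\beta\langle\mathbb E\nabla R(\bar a),v\rangle+CG\big(\|a-\bar a\|_2^2+\beta^2\big).
$$

*Proof.* **Change of measure.** The process produces $3J$ noisy answers: the $x_j$, the $x_j'$ and the $u_{j+1}/2$, for $0\le j<J$. Index them by $i$ in order of production, with noise scale $s_{j(i)}$. Each value of $j(i)$ occurs three times.

Given the earlier answers, replacing $S$ by $S'$ shifts the mean of answer $i$ by at most $\varepsilon_1$. Write this shift as $s_{j(i)}\mu_iv_i$, where $v_i$ is a unit vector and $0\le\mu_i\le\varepsilon_1/s_{j(i)}$. Let $\gamma_i$ be the component of the $i$th standard Gaussian vector along $v_i$.

Given $(S,z)$, the likelihood ratio of the answers under $S'$ to those under $S$ is
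$$
\Lambda=\exp\sum_i\big(\mu_i\gamma_i-\mu_i^2/2\big).
$$
Fix the order $l$, and put
$$
t_i=(j(i)+1)t+l,\qquad W=\sum_ie^{|\gamma_i|}\mathbf 1\{|\gamma_i|>t_i\}.
$$
The choice of $s_j$ gives $\sum_i\mu_i(j(i)+1)t\le1/10$. In particular, $\sum_i\mu_i\le1/10$. Consequently,
$$
\Lambda\ge\frac{1-W}{2\theta_l},\qquad\text{and}\qquad \Lambda\le2+W\ \text{ if } l=0. \tag{10}
$$
For the first bound, either $W\ge1$, or $W=0$ and $\log\Lambda\ge-(2+l)/10$. For the second, use $\log\Lambda\le\frac1{10}\max_i|\gamma_i|/t_i$.

**Proof of (a).** Put
$$
a=P_l(x),\quad b=P_l(y),\quad a'=P_l'(x),\quad b'=P_l'(y),\quad\Phi=\phi_z(a',b').
$$
Weighting by $\Lambda$ amounts to running the process on $S'$. Exchangeability and the subgradient inequalities at $a$ and $b$ therefore give
$$
\begin{aligned}
\mathbb E[\Lambda\Phi]&=\mathbb E\big[\hat R(a)+\hat R(b)-2\hat R\big(\tfrac{a+b}2\big)\big]\\
&\le\frac\lambda{2\theta_l}\mathbb E\langle x-y-(a-b),a-b\rangle\le\frac\lambda{8\theta_l}\|x-y\|_2^2 .
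\end{aligned}\tag{11}
$$

Let $o=(a+b)/2$. The point $(a+o)/2$ is the midpoint of $a'$ and $o+a-a'$, and likewise for $b$. Expand $\Phi$ in terms of $D_z(\cdot,o)$ and use convexity to get
$$
\Phi\ge2D_z\big(\tfrac{a+o}2,o\big)+2D_z\big(\tfrac{b+o}2,o\big)-4\Omega_z(o,\theta_l\varepsilon_1).
$$
The pair $(a,b)$ is independent of $z$, so (2) gives
$$
\mathbb E\Phi\ge\frac\eta8\|a-b\|_2^2-CGh\varepsilon^2\theta_l^3 . \tag{12}
$$

It remains to bound $\mathbb E[W\Phi]$. We do this by resampling one Gaussian coordinate at a time.

Suppose one scaled noise vector changes by a vector of norm $r$, with $S$ and all other noises fixed. Each $x_j$ and $x_j'$ moves by at most $r$. The displacements $d_j$ of $u_j$ satisfy $d_0=0$ and $d_{j+1}\le2d_j+6r$. Hence a query of order $l$ moves by at most $6\cdot3^lr$.

Fix $i$ and replace $\gamma_i$ by an independent standard normal $\gamma^\circ$. Keep the orthogonal component of that noise vector and all other noises. Rerun the process on $S$, obtaining $a^\circ,b^\circ$. The vector $v_i$ depends only on $S$, $z$ and earlier noises. Therefore the new noise sequence is standard Gaussian, and this sequence, $S$, $z$ and $\gamma_i$ are mutually independent.

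The event $|\gamma^\circ|\le1$ has probability above $1/2$ and is independent of $S$, $z$ and the original noises. On this event,
$$
\|a'-a^\circ\|,\ \|b'-b^\circ\|\le r_i:=\theta_l\varepsilon_1+6\cdot3^ls_{j(i)}(1+|\gamma_i|).
$$
Also $\Phi\le D_z(a',b^\circ)+D_z(b',b^\circ)$. Insert the indicator of this event at the cost of a factor $2$, bound both terms by the suprema in (3), and then discard the indicator. Conditioning on $\gamma_i$ and applying Lemma 1 yields
$$
\mathbb E\big[e^{|\gamma_i|}\mathbf 1\{|\gamma_i|>t_i\}\Phi\big]\le2\,\mathbb E\Big[e^{|\gamma_i|}\mathbf 1\{|\gamma_i|>t_i\}\big(V+CGh\,r_i^3/\varepsilon\big)\Big], \tag{13}
$$
where $V=G\|a-b\|_2^2$.

A standard normal $\gamma$ satisfies $\mathbb E[e^{|\gamma|}(1+|\gamma|)^3\mathbf 1\{|\gamma|>u\}]\lesssim e^{-u^2/4}$. Moreover, $t_i^2\ge(j(i)+1)^2t^2+l^2$. Summing (13) gives
$$
\mathbb E[W\Phi]\lesssim\sum_{j\ge1}e^{-(j^2t^2+l^2)/4}\big(V+Gh\varepsilon^2\,27^lj^9t^3\big).
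$$
The implied constant does not depend on $C_2$. We now fix $C_2$ so large that
$$
\mathbb E[W\Phi]\le\frac V{100\kappa}+CGh\varepsilon^2. \tag{14}
$$

Combining (10), (11), (12) and (14), we obtain
$$
\frac\eta{10}\|a-b\|_2^2\le\frac\lambda4\|x-y\|_2^2+CGh\varepsilon^2\theta_l^3 .
$$
Since $\lambda\le\eta/250$, this proves (a).

**Proof of (b).** Take $l=0$, $a=P_0(x_0)$, $a'=P_0'(x_0)$ and $\Phi=D_z(a'+\beta v,\bar a)$. Then
$$
\ell(a'+\beta v,z)-\ell(a',z)\le\beta\langle g_z(\bar a),v\rangle+\Phi .
$$
Multiply by $\Lambda$ and take expectations. By exchangeability and $\mathbb E[\Lambda\mid S,z]=1$, the left side of (b) is at most $\beta\langle\mathbb E\nabla R(\bar a),v\rangle+\mathbb E[\Lambda\Phi]$.

Put $V=G\|a+\beta v-\bar a\|_2^2$. Lemma 1 gives $\mathbb E\Phi\le V+CGh\varepsilon^2$. The resampling argument applies again, now using (3) with $f=\bar a$, $f_1=a^\circ$ and $u=\beta v$. So (13) and (14) hold for this $\Phi$ and $V$. By (10),
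$$
\mathbb E[\Lambda\Phi]\le2\,\mathbb E\Phi+\mathbb E[W\Phi]\lesssim G\big(\|a-\bar a\|_2^2+\beta^2\big).\qquad∎
$$

**Proof of (6).** Keep $a=P_0(x_0)$ and $\bar a=\mathbb E[a\mid S]$. Take $J$ large enough that $10^{-J}\rho\le\beta$.

*Step 1: $x_0$ is nearly stationary.* Let $q_j=\|P_0(x_j)-x_j\|_2$. We have
$$
\begin{aligned}
P_0(x_j)-x_j&=P_0(x_j)-P_0(x_{j+1})-s_j\xi_j,\\
x_j-x_{j+1}&=P_0(x_{j+1})-x_{j+1}+s_j\xi_j .
\end{aligned}
$$
Lemma 4(a) gives $q_j\le q_{j+1}/10+C(j+1)^3\beta$. Since $q_J\le\rho$, it follows that $q_0\lesssim\beta$.

Applied to $x_0$ and $x_0'$, the lemma gives $\|x_0-x_0'\|_2\le2q_0+\|x_0-x_0'\|_2/10+C\beta$. These two points are i.i.d. given $S$, so
$$
\|a-\bar a\|_2\le\|x_0-x_0'\|_2\lesssim\beta. \tag{15}
$$
Monotonicity of subgradients gives $\|P_0(f_*)-f_*\|\le\|\hat g\|/\lambda$. Applying the lemma to $x_0$ and $f_*$ in the same way, we get
$$
\|\bar a-f_*\|_2\le q_0+\|x_0-f_*\|_2\lesssim\beta+\frac L{\eta\sqrt n}. \tag{16}
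$$

*Step 2: $x_0$ has small bias.* Iterating (9) gives
$$
\|a-f_*\|\le Z+2w+\sum_{j<J}10^{-j}s_j\|\xi_j\|+10^{-J}\rho .
$$
Take $q=\log(2N/\delta)$. Since $\|\xi_j\|_q\lesssim\sqrt h+\sqrt q$ and $s_0\sqrt q\lesssim\varepsilon(\kappa+q)$,
$$
\|a-f_*\|_q\lesssim\frac L\eta\sqrt{\frac qn}+\varepsilon(h+q)+\kappa\beta .
$$
For $c_0$ small enough, the hypothesis on $m$ makes this norm at most $\rho/(8e)$. Hence $\Pr(a\in\partial K)\le e^{-q}\le1/n$.

When $a$ is interior to $K$, the vector $\lambda(x_0-a)$ is a subgradient of $\hat R$ on all of $\mathcal H$. Therefore
$$
\mathbb E[\hat R(a+\beta v)-\hat R(a)]\ge-\lambda\beta q_0-L\beta/n\ge-CG\beta^2 .
$$
The point $\bar a$ does not depend on $v$. So Lemma 4(b) and (15) imply $\|\mathbb E\nabla R(\bar a)\|\lesssim G\beta$.

Now apply (1) to $\bar a$ and insert (16). Use the first entry of the minimum if $\beta\le L/(\eta\sqrt n)$, and the second otherwise. Since $\|\mathbb Ex_0-\mathbb E\bar a\|\le q_0$, we obtain
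$$
\|\mathbb Ex_0-f_*\|\lesssim\kappa\beta+\frac M\eta\Big(\frac L{\eta\sqrt n}\Big)^{1+\alpha}. \tag{17}
$$

*Step 3: $\tilde f$ and $x_0$ have nearly the same mean.* Lemma 4(a) and (8) give
$$
\|e_l\|_2\le\|u_l\|_2/10+C\theta_l^{1/2}\beta+q_0 .
$$
Since $(l+1)^3\lesssim\theta_l^{1/2}$, it follows that $\|u_{l+1}\|_2\le\|u_l\|_2/5+C\theta_l^{1/2}\beta$. Thus $\|u_l\|_2\lesssim\theta_l^{1/2}\beta$ for all $l\le J$.

Put $I_l=\mathbb E\langle u_l,\tilde f-x_0\rangle$. At $x=x_0+\theta_lu_l$, inequality (7) reads $\langle u_l-e_l,\tilde f-x_0-\theta_le_l\rangle\le0$. Hence
$$
\langle u_l,\tilde f-x_0\rangle\le\langle e_l,\tilde f-x_0\rangle+\theta_l\|u_l\|^2/4 .
$$
The noise $\xi_l''$ is centered and independent of $(\tilde f,x_0)$. Taking expectations gives $I_l\le I_{l+1}/2+C\theta_l^2\beta^2$. Also $\|\tilde f-x_0\|_2\le\rho$, so
$$
\beta\langle v,\mathbb E(\tilde f-x_0)\rangle=I_0\lesssim\beta^2\sum_{l\ge0}(25/32)^l+2^{-J}\theta_J^{1/2}\beta\rho .
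$$
For large $J$, the right side is $O(\beta^2)$. Neither $\tilde f$ nor $x_0$ depends on $v$, so $\|\mathbb E\tilde f-\mathbb Ex_0\|\lesssim\beta$. Together with (17), this proves (6) and Theorem 3. ∎

## References

[1] Y. Liu, L. Ding and W. Wang, "Theoretical analysis of divide-and-conquer ERM: Beyond square loss and RKHS," arXiv:2003.03882, 2020.

[2] Y. Zhang, J. C. Duchi and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *J. Mach. Learn. Res.*, vol. 14, 2013.

[3] J. D. Rosenblatt and B. Nadler, "On the optimality of averaging in distributed statistical learning," *Inf. Inference*, vol. 5, 2016.

[4] P. Tepavčević, D. Jakovetić and M. Savić, "One-shot distributed learning via weighted averaging with server-side information," arXiv:2611.04700, 2026.

[5] S. Volgushev, S.-K. Chao and G. Cheng, "Distributed inference for quantile regression processes," *Ann. Statist.*, vol. 47, 2019.

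[6] X. Chen, W. Liu and Y. Zhang, "First-order Newton-type estimator for distributed estimation and inference," arXiv:1811.11368, 2018.

[7] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, "Stochastic convex optimization," *COLT*, 2009.

[8] Y. Klochkov and N. Zhivotovskiy, "Stability and deviation optimal risk bounds with convergence rate $O(1/n)$," *NeurIPS*, 2021.

[9] T. Nguyen-Cung and B. T. Nguyen, "Algorithmic stability I: Concentration in Hilbert space," arXiv:2611.39677, 2026.

[10] S. Salehkaleybar, A. Sharifnassab and S. J. Golestani, "One-shot federated learning: Theoretical limits and algorithms to achieve them," *J. Mach. Learn. Res.*, vol. 22, 2021.

[11] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Preserving statistical validity in adaptive data analysis," *STOC*, 2015.

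[13] V. Feldman, T. Koren and K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," *STOC*, 2020.

[14] R. Bassily, A. Smith and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," *FOCS*, 2014.

[15] I. F. Pinelis and A. I. Sakhanenko, "Remarks on inequalities for large deviation probabilities," *Theory Probab. Appl.*, vol. 30, 1986.
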